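\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\bR}{\bm{R}}
\newcommand{\by}{\bm{y}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Risk}{\mathrm{Risk}^\star}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{Your Co-Authors Can Audit Your Papers:\\ A Near-Optimal Scoring Mechanism for Multiple Owners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Isotonic Mechanism sharpens noisy review scores by asking an author to rank her own papers. When papers have several authors, its known truthful extensions split the papers into blocks and discard every comparison between blocks. We show that this can increase the error by a polynomial factor, and that the loss is avoidable. We introduce the \textit{Exchange Mechanism}, which estimates a paper's quality through one author's ranking and lets another author's ranking pass the estimate to a similar paper. For every ownership structure, honest ranking is a dominant strategy. Suppose that the number of authors per paper and the number of papers shared by any two authors are bounded. Then the worst-case error on $n$ papers is within a factor $O(\log^{3/2}n)$ of that of the best estimator that is given all true rankings, with no incentive constraint. If, in addition, all papers are co-authored and each author has $d$ papers, the error per paper is of order $1/d$ up to this factor, whereas every partition mechanism has error of order at least $d^{-2/3}$. In this case, truthfulness needs neither convex utility nor exchangeable noise.
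\end{abstract}

\section{Introduction}

Authors know a great deal about the relative quality of their submissions, and large machine learning conferences have begun to use this knowledge. The Isotonic Mechanism of Su \cite{su21,su26} asks an author for a ranking and projects the review scores onto the vectors that respect it. An author with convex utility does best by ranking honestly. If she has $d$ papers, the squared error per paper then falls from a constant to order $d^{-2/3}$. The mechanism was tested at ICML 2023 \cite{icml} and was used at ICML 2026 to flag submissions for further attention \cite{wu}.

These guarantees concern papers with a single owner. With several owners, each author has only partial control over each score. She may then demote a paper that her co-authors will support anyway, in order to promote another. Su \cite{su21} identified the multi-owner problem as a necessary step toward deployment and left it open.

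The most complete published answer is due to Wu, Xu, Guo, and Su \cite{wu}. They partition the papers into blocks with common owners and apply isotonic regression within each block. They also prove that, in a natural class of mechanisms based on isotonic regression, truthfulness forces such a partition. Their result does not cover mechanisms outside that class. This leaves a basic question. The rankings of overlapping authors interlock and together constrain the scores of the whole conference. How much of the resulting accuracy can a truthful mechanism keep?

We show that it can keep nearly all of it, provided that author teams and their pairwise overlaps are small. Our mechanism uses two authors of a paper for different tasks. The ranking of one, the \emph{witness}, locates the paper among other people's papers and so yields an estimate of its quality. The ranking of the other, the \emph{lead}, passes this estimate to a paper of similar quality that the witness did not write. The witness therefore cannot affect the scores of her own papers, and the lead can only permute the scores of hers. Papers that cannot be located precisely enough go through the Isotonic Mechanism first. We call this the Exchange Mechanism.

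We prove three theorems, each valid for every ownership structure. First, honest ranking is a dominant strategy under the assumptions of \cite{su21}. Second, the total squared error is bounded above in terms of an explicit covering number of the structure. Third, the same number gives a lower bound for every estimator, including those that receive all true rankings for free. The bounds differ by a factor $O(mk^4\log^{3/2}(2kn))$. Here $n$ is the number of papers, $k$ is the largest number of authors of a paper, and $m$ is the largest number of papers shared by two authors. The number of papers per author is unrestricted and may vary arbitrarily. When $m$ or $k$ is large, the bounds remain valid but need not match.

The gain over partitioning can be polynomial. For bounded $k$ and $m$, if all papers are co-authored, the total error is polylogarithmic per author, however many papers each author submits. Partitioning costs order $d^{1/3}$ per author when each has $d$ papers. In this fully co-authored case, the mechanism is also truthful for authors who simply count acceptances. Such non-convex utilities were a second open issue in \cite{su21}.

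Other extensions of the Isotonic Mechanism treat exponential families \cite{yan} and award selection \cite{wen}. Sequential review \cite{zss} removes convexity for accept/reject decisions, and handles multiple owners by assigning each paper to one of them. Several of our ingredients have precedents. Making an agent indifferent by fixing the multiset of her outcomes is the idea behind comparative cheap talk, quota mechanisms, and aligned delegation \cite{ch,js,frankel}. Random grouping to remove self-influence comes from impartial selection \cite{afpt}. Our estimates resemble multiscale confidence bands \cite{dumbgen} and block estimators \cite{dz}. On a full array they attain, up to logarithms, the rate known for bivariate isotonic regression \cite{cgs}, although here each row and column has its own order and entries may be missing. The lower bound combines the standard hypercube method with randomized rounding with alterations \cite{bkns}.

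\section{Methodology}

Consider $n$ papers with true scores $\bR=(R_1,\dots,R_n)$ and raw review scores
\[
y_i=R_i+z_i,\qquad i=1,\dots,n.
\]
Author $a$ owns a set $I_a$ of papers, and paper $i$ has a nonempty set $A_i$ of authors. This \emph{ownership structure} is public. Write
\[
k=\max_i|A_i|,\qquad m=\max\Big\{1,\ \max_{a\ne b}|I_a\cap I_b|\Big\},\qquad \Lambda=\log(2kn).
\]
Before seeing $\by$, each author $a$ reports a ranking $\pi_a$ of $I_a$. The reports need not agree with one another. For $S\subseteq I_a$, the \emph{isotonic scores} of $S$ under $\pi_a$ are the Euclidean projection of $(y_i)_{i\in S}$ onto the cone of vectors ordered as $\pi_a$ orders $S$.

The mechanism is specified by a plan, which depends only on the ownership structure.

\begin{definition}\label{def:plan}
A \emph{plan} is a partition of the papers into nonempty pieces of two kinds.
\begin{itemize}
\item A \emph{star} is a set $S$ with a designated common author, its lead. Its cost is $|S|^{1/3}$.
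\item A \emph{grid} is a set $E$ with integers $\ell\le w$ and, for each $i\in E$, two distinct authors $a(i),b(i)\in A_i$, called the lead and the witness of $i$. At most $\ell$ different leads and at most $w$ different witnesses may occur. Its cost is $\sqrt{\ell w}$.
\end{itemize}
The cost of a plan is the sum of the costs of its pieces, and $\Gamma$ is the least cost of a plan. A plan is \emph{balanced} if all its stars are singletons and all its grids have $\ell=w$.
\end{definition}

A grid need not have a common author, and it may contain the entire conference. An author may be the lead of some papers and the witness of others. We now fix a grid $E$ and describe the two ingredients used to score it.

\smallskip
\noindent{\bf Labels.} Each author receives a uniform \emph{color} in $\{1,\dots,k+1\}$ and a uniform \emph{tag} in $\{1,\dots,4k\}$. These labels are independent of each other and of the noise. For $i\in E$, let $h(i)$ be the smallest color held by no author of $i$. Papers with the same $a(i)$ and the same $h(i)$ form a \emph{block}. Within a block, papers whose witnesses have the same tag form a \emph{class}. For papers $i,j$ in one block, we say that $j$ \emph{may serve} $i$ if no author of $i$, other than the lead, has the tag of $b(j)$.

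\smallskip
\noindent{\bf Audits.} We build an upper confidence bound for $R_j$ by moving upward in two rankings in succession. Any list that runs out is padded with dummy papers whose raw and true scores equal $1$.

For $g\in E$, consider the ranking by $a(g)$ of the papers of $E$ that she leads. Let $\bar y_v(g)$ be the mean raw score of the $v$ papers immediately above $g$ in this list. For a dummy $g$, set $\bar y_v(g)=1$.

For $j\in E$, consider the ranking by $b(j)$ of the papers of $E$ that she witnesses, and read upward from $j$. Retain a paper if its lead has color $h(j)$ and is not the lead of a paper already retained. The retained papers $g_1,g_2,\dots$, followed by dummies, are the \emph{anchors} of $j$. With $\lambda=\sigma\sqrt{8\Lambda}$, where $\sigma>0$ is the noise level, let
\begin{equation}\label{eq:audit}
H_j^+=\min_{1\le u,v\le n}\left\{\frac1u\sum_{r=1}^u\bar y_v(g_r)+\frac{\lambda}{\sqrt{uv}}\right\},\quad\text{truncated to }[0,1].
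\end{equation}
Define $H_j^-$ symmetrically: read downward, use dummies of score $0$, subtract $\lambda/\sqrt{uv}$, take the maximum, and truncate to $[0,1]$. Paper $j$ is \emph{resolved} if $H_j^+-H_j^-\le\delta$, where $\delta=\sqrt{\ell/w}$.

\begin{tcolorbox}[boxrule=0.5pt]
The Exchange Mechanism gives each star its isotonic scores under its lead's ranking. In each block $B$ of each grid, with lead $a$, it proceeds as follows.
\begin{enumerate}
\item Each resolved paper $j$ gets the provisional score $\widetilde y_j=H_j^+$.
\item In each class, the set of unresolved papers gets its isotonic scores under $\pi_a$ as provisional scores $\widetilde y_j$.
\item Consider the bijections $\tau:B\to B$ such that $\tau(i)$ may serve $i$ for every $i$. Choose one that minimizes the largest distance between the positions of $i$ and $\tau(i)$ in $a$'s ranking of $B$, breaking ties lexicographically. Output
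\[
\widehat R_i=\widetilde y_{\tau(i)},\qquad i\in B.
\]
If no such bijection exists, output $\widehat R_i=y_i$ for $i\in B$.
\end{enumerate}
\end{tcolorbox}

Step 3 is a bottleneck matching problem, so the mechanism runs in polynomial time. Whether a bijection exists depends on the labels but not on the reports. If $\ell=w$, then $\delta=1$, every paper is resolved, and Step 2 is empty.

\subsection{Optimality}

Our first three assumptions are those of \cite{su21}, with one utility function for each author. All expected utilities are assumed finite.

\begin{assumption}\label{ass:convex}
The utility of author $a$ is $\sum_{i\in I_a}U_a(\widehat R_i)$, where $U_a$ is nondecreasing and convex. The mechanism does not know $U_a$.
\end{assumption}

\begin{assumption}\label{ass:know}
Each author $a$ knows the true ranking $\pi_a^\star$ of $I_a$, with ties broken by paper index.
\end{assumption}

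\begin{assumption}\label{ass:noise}
The vector $(z_1,\dots,z_n)$ is exchangeable.
\end{assumption}

\begin{theorem}\label{thm:truth}
Fix any ownership structure and any plan.
\begin{enumerate}
\item[(i)] Under Assumptions \ref{ass:convex}--\ref{ass:noise}, each author maximizes her expected utility by reporting her true ranking, whatever the other authors report. This holds even if she knows the labels.
\item[(ii)] If the plan is balanced, then for all labels, all $\by$, and all reports of the others, the multiset of an author's scores does not depend on her report. Honest ranking is then optimal for every function $U_a$ and every noise distribution.
\end{enumerate}
\end{theorem}

Part (ii) gives only indifference. Section~\ref{sec:ext} makes the incentive strict at a constant cost in total error.

To measure accuracy, we use the model in which \cite{su21} states the single-owner rate, with the range of scores normalized. From now on, $c$ and $C$ denote positive constants that depend only on $\sigma$ and may change from line to line.

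\begin{assumption}\label{ass:gauss}
The true scores lie in $[0,1]$, and $z_1,\dots,z_n$ are independent $\N(0,\sigma^2)$ variables.
\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass:gauss} and honest reports, the Exchange Mechanism with any plan satisfies
\[
\E\|\widehat\bR-\bR\|^2\le C\sum_{\textnormal{stars}}|S|^{1/3}+Cmk^2\Lambda^{3/2}\sum_{\textnormal{grids}}\sqrt{\ell w}.
\]
In particular, a cheapest plan gives error at most $Cmk^2\Lambda^{3/2}\,\Gamma$.
\end{theorem}

We compare this with a benchmark that ignores incentives. Under Assumption~\ref{ass:gauss}, let
\[
\Risk=\inf_{\widehat\bR}\ \sup_{\bR\in[0,1]^n}\E\big\|\widehat\bR\big(\by,(\pi_a^\star)_a\big)-\bR\big\|^2.
\]
The infimum is over all estimators, possibly randomized, that see the raw scores and the true ranking of every author. One such estimator is isotonic regression on the partial order generated by all the rankings. The next theorem is our main result.

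\begin{theorem}\label{thm:opt}
For every ownership structure, $\Risk\ge c\,\Gamma/k^2$. Moreover, a plan can be computed in polynomial time for which the Exchange Mechanism, under honest reports, satisfies
\[
\sup_{\bR\in[0,1]^n}\E\|\widehat\bR-\bR\|^2\le Cmk^4\Lambda^{3/2}\cdot\Risk.
\]
\end{theorem}

For bounded $k$ and $m$, the minimax error is thus $\Gamma$ up to a factor $O(\log^{3/2}n)$, whether or not truthfulness is required.

To compare with earlier work, define a \emph{partition mechanism} as one that fixes a partition of the papers into sets with a common author, and uses only $\by$ and comparisons within these sets. This includes the partition-based mechanism of \cite{wu}, and it allows any estimator in place of isotonic regression.

\begin{corollary}\label{cor:regular}
Suppose there are $M$ authors and every paper has at least two of them. Then some balanced plan has total error at most $Cmk^2\Lambda^{3/2}M$. If every author also has exactly $d$ papers, the worst-case error per paper under honest reports is
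\[
\begin{array}{ll}
\text{at most }\ Cmk^3\Lambda^{3/2}\,d^{-1}&\text{for the Exchange Mechanism with this plan},\\[2pt]
\text{at least }\ ck^{-2}\,d^{-1}&\text{for every estimator},\\[2pt]
\text{at least }\ c\,d^{-2/3}&\text{for every partition mechanism}.
\end{array}
\]
\end{corollary}

\begin{remark}
Suppose that each pair of authors writes one two-author paper, so that $k=2$, $m=1$, and $d\asymp\sqrt n$. Every partition mechanism has worst-case total error at least $cn^{2/3}$. The Exchange Mechanism has error $O(n^{1/2}\log^{3/2}n)$, and it is truthful for all functions $U_a$.
\end{remark}

\subsection{Proofs}

We use two published facts about a single set $S\subseteq I_a$.

\begin{lemma}[{\cite[Theorem 1]{su21}}]\label{lm:su}
Suppose $(z_i)_{i\in S}$ is exchangeable and $U$ is nondecreasing and convex. Among all rankings of $S$, a true ranking maximizes the expected sum of $U$ over the isotonic scores.
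\end{lemma}

\begin{lemma}[\cite{zhang}]\label{lm:zhang}
Under Assumption \ref{ass:gauss}, the isotonic scores of $S$ under a true ranking have expected total squared error $O(\sigma^{4/3}|S|^{1/3}+\sigma^2\log(e|S|))$. In particular, this error is at most $C|S|^{1/3}$.
\end{lemma}

The following observation is used for both truthfulness and accuracy.

\begin{lemma}\label{lm:dep}
Fix the labels and a block $B$ with lead $a$ and $h(j)=h$ for $j\in B$. For $j\in B$, the audits $H_j^\pm$ depend only on the report of $b(j)$, the reports of authors of color $h$, and the raw scores outside $B$. In particular, they do not depend on $\pi_a$.
\end{lemma}

\begin{proof}
The anchors are determined by the report of $b(j)$. Each average $\bar y_v(g_r)$ uses the report of an author of color $h$ and raw scores of papers that she leads. Finally, $a\ne b(j)$, and $a$ does not have color $h$.
\end{proof}

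\begin{proof}[Proof of Theorem \ref{thm:truth}]
Fix an author $a_0$, the labels, and the other reports. Her utility is a sum over stars and blocks, and we show that $\pi^\star_{a_0}$ maximizes the expectation of every term. Stars that she leads are covered by Lemma~\ref{lm:su}. Other stars do not use her report, and neither do blocks that output raw scores.

Consider a remaining block with lead $a\ne a_0$, and a paper $i$ in it that she owns. The bijection $\tau$ is determined by $\pi_a$ and the labels. By Lemma~\ref{lm:dep}, the provisional scores in the class of $\tau(i)$ use only the reports of $a$, of authors with color $h(i)$, and of authors with the tag of $b(\tau(i))$. Author $a_0$ does not have color $h(i)$, because $a_0\in A_i$. She does not have that tag, because $\tau(i)$ may serve $i$. Hence $\widehat R_i$ does not depend on her report.

Now consider a remaining block $B$ that she leads. She owns all of $B$ and $\tau$ is a bijection, so her utility from $B$ is $\sum_{j\in B}U_{a_0}(\widetilde y_j)$. Condition on the noise outside $B$. By Lemma~\ref{lm:dep}, this fixes the resolved papers and their provisional scores, regardless of her report. It also fixes the set of unresolved papers in each class. The joint law of the noise is invariant under permutations of such a set, and these permutations leave the conditioning variables unchanged. So the noise on the set is conditionally exchangeable. Lemma~\ref{lm:su} applies to each class, which proves (i).

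In a balanced plan, stars output raw scores and all papers in grids are resolved. In the last case above, her multiset of scores from $B$ is then $\{H_j^+:j\in B\}$, which does not depend on her report. This proves (ii).
\end{proof}

For the next three lemmas, fix a grid $E$ and suppose that Assumption~\ref{ass:gauss} holds and all reports are honest. Since a grid exists, $k\ge2$ and $\Lambda\ge1$. Write
\[
G=\sqrt{\ell w}=w\delta=\ell/\delta.
\]
Define $\bar R_v(g)$ like $\bar y_v(g)$, using true scores. The bias of the average in \eqref{eq:audit} is
\[
\beta_j^+(u,v)=\frac1u\sum_{r=1}^u\bar R_v(g_r)-R_j\ge0.
\]
Define $\beta_j^-(u,v)\ge0$ symmetrically. An individual bias can be large, but the sum of the biases telescopes along the rankings.

\begin{lemma}\label{lm:bias}
For all $u,v\ge1$, we have $\E\sum_{j\in E}\beta_j^\pm(u,v)\le3mk(wu+\ell v)$.
\end{lemma}

\begin{proof}
By symmetry, consider $\beta_j^+$. Put $\gamma(g)=\bar R_v(g)-R_g\ge0$, which is zero for a dummy. Then
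\begin{equation}\label{eq:split}
\beta_j^+(u,v)\le(R_{g_u}-R_j)+\frac1u\sum_{r=1}^u\gamma(g_r).
\end{equation}
The quantity $\gamma(g)$ is at most the sum of the $v$ consecutive score gaps above $g$ in its lead's padded list. Each gap is counted for at most $v$ papers, and the gaps in one list sum to at most $1$. Therefore
\begin{equation}\label{eq:gamma}
\sum_{g\in E}\gamma(g)\le\ell v.
\end{equation}

Place the dummy anchors together at one position just above the top of each witness's list. Let $X_j$ be the number of steps from $j$ to $g_u$ in the list of $b(j)$. Condition on the colors of $A_j$, which determine $h(j)$. Reading upward from $j$, each new lead outside $A_j$ has color $h(j)$ independently with probability $1/(k+1)$. Extend these trials by further independent ones, and let $N$ be the number of trials needed for $u$ successes. The law of $N$ does not depend on $j$ or on the conditioning, and $\E N=(k+1)u$.

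The papers strictly between $j$ and $g_u$ have at most $N-1$ leads outside $A_j$ and at most $k$ leads in $A_j$. Each lead occurs at most $m$ times in the list, since each occurrence is a paper she shares with $b(j)$. Thus $X_j\le m(k+N)$. With $\rho_e=\P(m(k+N)\ge e)$, we get
\[
\P(X_j\ge e)\le\rho_e\quad\text{for all }j\text{ and }e\ge1,\qquad \sum_{e\ge1}\rho_e=m\big(k+(k+1)u\big)\le3mku.
\]
It follows that, for any position in a witness's list, the expected number of papers $j$ below it whose $u$-th anchor is at or above it is at most $3mku$.

Hence each gap in a witness's list enters $\sum_j(R_{g_u}-R_j)$ at most $3mku$ times in expectation. This sum therefore has expectation at most $3mku\,w$. Likewise, each paper of $E$ is among the first $u$ anchors of at most $3mku$ papers in expectation. By \eqref{eq:gamma}, the second terms in \eqref{eq:split} have expected sum at most $3mk\,\ell v$.
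\end{proof}

\begin{lemma}\label{lm:prov}
The provisional scores satisfy $\E\sum_{j\in E}(\widetilde y_j-R_j)^2\le Cmk^2\Lambda^{3/2}G$.
\end{lemma}

\begin{proof}
The real anchors of a paper have distinct leads. The average in \eqref{eq:audit} therefore involves at most $uv$ distinct raw scores, each with weight $1/(uv)$. Given the labels, its noise is centered Gaussian with variance at most $\sigma^2/(uv)$. Let $\mathcal E$ be the event that this noise is at most $\lambda/\sqrt{uv}$ in absolute value, for all $j$, all $u,v\le n$, and both directions. A union bound gives
\[
\P(\mathcal E^c)\le4n^3\exp(-4\Lambda)\le\frac1{4n}.
\]
On $\mathcal E$, we have $H_j^-\le R_j\le H_j^+$ and, for all $u,v\le n$,
\begin{equation}\label{eq:width}
W_j:=H_j^+-H_j^-\le\beta_j^+(u,v)+\beta_j^-(u,v)+\frac{4\lambda}{\sqrt{uv}}.
\end{equation}

For $0<t\le\delta$, take $u=\lceil8\lambda\delta/t\rceil$ and $v=\lceil8\lambda/(\delta t)\rceil$. Then $u\le v$, and the last term of \eqref{eq:width} is at most $t/2$. If $v\le n$, Markov's inequality and Lemma~\ref{lm:bias} give
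\[
\E\big[\mathbf 1_{\mathcal E}\,\#\{j:W_j>t\}\big]\le\frac{12mk(wu+\ell v)}{t}.
\]
If $v>n$, the same bound holds because its right side exceeds $n$. Since $\ell\le w=G/\delta\le G/t$, both $wu$ and $\ell v$ are at most $(8\lambda+1)G/t$. Setting $K=24(8\lambda+1)mkG$, we obtain
\begin{equation}\label{eq:tail}
\E\big[\mathbf 1_{\mathcal E}\,\#\{j:W_j>t\}\big]\le K/t^2,\qquad 0<t\le\delta.
\end{equation}

A resolved paper has absolute error at most $W_j\le\delta$ on $\mathcal E$, and at most $1$ always. The resolved papers therefore contribute at most
\[
\frac14+\int_0^\delta2t\min\{n,K/t^2\}\,dt\le\frac54+K\log n,
\]
where we split the integral at $t=n^{-1/2}$.

Let $F$ be the number of unresolved papers. By \eqref{eq:tail}, $\E F\le K/\delta^2+1/4\le2K/\delta^2$. For each class, condition on the labels and on the noise outside its block. By Lemma~\ref{lm:dep}, this fixes its unresolved set and leaves the noise on that set independent Gaussian. So Lemma~\ref{lm:zhang} applies. There are at most $4k(k+1)\ell\le6k^2\ell$ classes. By concavity of the cube root, the unresolved papers contribute at most
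\[
C(k^2\ell)^{2/3}(\E F)^{1/3}\le C(k^2G)^{2/3}K^{1/3}\le C(k^2G+K).
\]
The lemma follows from $K\le Cmk\Lambda^{1/2}G$.
\end{proof}

\begin{lemma}\label{lm:match}
Let $D=\lceil24mk\Lambda\rceil$. With probability at least $1-1/n$ over the labels, every block with at least $D$ papers admits a bijection as in Step 3 that moves each paper fewer than $2D$ positions.
\end{lemma}

\begin{proof}
Condition on the colors, which determine the blocks. Cut the lead's ranking of each such block into consecutive windows with sizes in $[D,2D)$. Fix a window of size $f$ with lead $a$, and a tag $s$. Let $Y_s$ count the papers in the window whose witness has tag $s$. Let $Z_s$ count the pairs $(i,b)$ such that $i$ is in the window and $b\in A_i\setminus\{a\}$ has tag $s$.

Grouping terms by author expresses each count as a sum of independent variables in $[0,m]$. Moreover, $\E Y_s=f/(4k)$ and $\E Z_s\le f/4$. By the Chernoff bound, such a sum with mean at most $\mu$ exceeds $2\mu$ with probability at most $\exp(-\mu/(3m))$. Hence
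\[
Y_s\le\frac f{2k}\quad\text{and}\quad Z_s\le\frac f2
\]
for all windows and tags, except with probability at most $8kn\exp(-D/(12mk))\le1/n$.

On this event, each paper may serve at least $f/2$ papers of its window. Each paper excludes at most $k-1$ tags, so it may also be served by at least $f/2$ papers of its window. A bipartite graph with $f$ vertices on each side and minimum degree at least $f/2$ satisfies Hall's condition. Choosing a perfect matching in every window gives the bijection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Stars are covered by Lemma~\ref{lm:zhang}, so fix a grid. Given the labels, a block $B$ that outputs raw scores has expected error $\sigma^2|B|$. Any other block satisfies
\begin{equation}\label{eq:exchange}
\sum_{i\in B}(\widehat R_i-R_i)^2\le2\sum_{j\in B}(\widetilde y_j-R_j)^2+2\sum_{i\in B}|R_{\tau(i)}-R_i|,
\end{equation}
because $\tau$ is a bijection and the true scores lie in $[0,1]$. Lemma~\ref{lm:prov} bounds the first term, summed over blocks.

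On the event of Lemma~\ref{lm:match}, only blocks with fewer than $D$ papers can output raw scores, and every chosen bijection moves papers fewer than $2D$ positions. Each score gap in a block is then crossed by at most $4D$ pairs $(i,\tau(i))$, so the last term of \eqref{eq:exchange} is at most $8D$. There are at most $(k+1)\ell$ blocks. The raw-score errors and the last terms thus total at most
\[
(\sigma^2+8)(k+1)\ell D\le Cmk^2\Lambda G.
\]
Outside that event they total at most $(\sigma^2+2)n$, which adds at most $\sigma^2+2$ to the expectation. Since $G\ge1$, summing over the pieces completes the proof.
\end{proof}

To prove Theorem~\ref{thm:opt}, we use a linear program whose solutions give plans and whose dual solutions give hard instances. A \emph{cluster} is a set $T\subseteq I_a$ with a designated author $a$, such that $|T|=s_T^2$ for a positive integer $s_T$. Assign nonnegative prices $p_a$ to authors and $q_i$ to papers, and write $q(T)=\sum_{i\in T}q_i$. Let $\Phi$ be the optimal value of
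\begin{equation}\label{eq:lp}
\begin{aligned}
\min_{p,q\ge0}\quad&\sum_ap_a+\sum_iq_i\\
\text{s.t.}\quad&\frac1{s_T}\Big(p_a+\sum_{i\in T}\sum_{b\in A_i\setminus\{a\}}p_b\Big)+q(T)\ge1\quad\text{for every cluster $T$ with author $a$.}
\end{aligned}
\end{equation}
The program is feasible, as we may take $q_i=1$ for all $i$.

\begin{lemma}\label{lm:plan}
A plan of cost at most $16k\Phi$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
For fixed $a$ and $s_T$, the most violated constraint of \eqref{eq:lp} is found by sorting the papers of $I_a$. The ellipsoid method therefore gives an optimal $(p,q)$ in polynomial time. Put $P=\sum_ap_a$ and $\kappa=1/(24k^2)$. Let $a(i)$ be a highest-priced author of paper $i$, and let $b(i)$ be a highest-priced remaining author, if there is one. Put $i$ in the star $S_{a(i)}$ if it has only one author or if $p_{a(i)}p_{b(i)}<\kappa$.

We claim that $|S_a|^{1/3}\le6kp_a+2q(S_a)$. If $p_a\le1/(2k)$, the singleton constraints give $q_i\ge1/2$ for all $i\in S_a$, and the claim follows. Otherwise let $s=\lceil4p_a\rceil\le6kp_a$. For any $T\subseteq S_a$ of size $s^2$, the first term in its constraint is at most
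\[
\frac{p_a}s+\frac{sk\kappa}{p_a}\le\frac14+6k^2\kappa=\frac12,
\]
so $q(T)\ge1/2$. Packing disjoint such sets into $S_a$ gives $|S_a|\le s^2(1+2q(S_a))$. By the inequality of arithmetic and geometric means,
\[
|S_a|^{1/3}\le\frac{2s+1+2q(S_a)}3\le s+q(S_a).
\]
This proves the claim. The stars together cost at most $6kP+2\sum_iq_i$.

For each integer $r$, form a grid from the remaining papers with $2^r\le p_{a(i)}<2^{r+1}$, if there are any. Let $\ell_r$ and $w_r$ be its numbers of leads and witnesses. An author is a lead for at most one $r$, so $\sum_r2^r\ell_r\le P$. Author $b$ can be a witness only when $2^{-r}<2p_b/\kappa$, so $\sum_r2^{-r}w_r\le4P/\kappa$. By Cauchy--Schwarz,
\[
\sum_r\sqrt{\ell_rw_r}\le\frac{2P}{\sqrt\kappa}\le10kP.
\]
In any grid with $\ell_r>w_r$, interchange the two roles, which preserves the cost. The total cost is at most $16k\Phi$.
\end{proof}

\begin{lemma}\label{lm:lower}
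We have $\Risk\ge c\,\Phi/k$.
\end{lemma}

\begin{proof}
By linear programming duality, there are weights $x_T\ge0$ on the clusters such that
\begin{equation}\label{eq:dual}
\sum_Tx_T=\Phi,\qquad\sum_{T\ni i}x_T\le1\ \text{ for all }i,\qquad\sum_{T:\,T\cap I_b\ne\emptyset}\frac{x_T}{s_T}\le1\ \text{ for all }b.
\end{equation}
For the last inequality, note that the coefficient of $p_b$ in the constraint for $T$ is at least $1/s_T$ whenever $T$ meets $I_b$.

Let $\varepsilon=1/(2k+2)$. Select each cluster independently with probability $\varepsilon x_T$. Give it the interval $J_T=[\xi_T,\xi_T+1/(4s_T)]$, where the $\xi_T$ are independent and uniform on $[1/4,3/4]$. Delete paper $i$ from a selected cluster $T$ if some other selected cluster $T'$, taken before any deletions, satisfies one of the following:
\begin{enumerate}
\item[(a)] $T'$ contains $i$;
\item[(b)] $s_{T'}\le s_T$, the interval $J_{T'}$ meets $J_T$, and some paper of $T'$ shares an author with $i$.
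\end{enumerate}
Let $T^\circ$ be the set of papers that remain in $T$. If $s_{T'}\le s_T$, the two intervals meet with probability at most $1/s_{T'}$. By \eqref{eq:dual}, given that $T$ is selected, each of its papers is deleted with probability at most $\varepsilon+k\varepsilon=1/2$. We can therefore fix an outcome with
\begin{equation}\label{eq:survive}
\sum_{T\text{ selected}}\frac{|T^\circ|}{s_T^2}\ge\frac{\varepsilon\Phi}2.
\end{equation}

By (a), the sets $T^\circ$ are disjoint. For bits $\theta_T\in\{0,1\}$, set $R_i=\xi_T+\theta_T/(4s_T)$ for $i\in T^\circ$, and set all other true scores to zero. Then $\bR\in[0,1]^n$. By (b), if two papers of one author remain in different clusters, the intervals of these clusters are disjoint. Hence no author's true ranking depends on the bits.

Let the bits be independent and uniform. The only information about $\theta_T$ is in $(y_i)_{i\in T^\circ}$. The two possible densities $f_0,f_1$ of this vector are Gaussian, with means at distance $\sqrt{|T^\circ|}/(4s_T)\le1/4$. Therefore
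\[
\E\operatorname{Var}(\theta_T\mid\by)=\frac12\int\frac{f_0f_1}{f_0+f_1}\ge\frac14\int\min\{f_0,f_1\}\ge\frac12\P\Big(\N(0,1)>\frac1{8\sigma}\Big).
\]
The Bayes risk for $\bR$ is $\sum_T|T^\circ|\,(4s_T)^{-2}\,\E\operatorname{Var}(\theta_T\mid\by)$, and it is a lower bound on $\Risk$. Now apply \eqref{eq:survive}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
By Lemmas~\ref{lm:plan} and~\ref{lm:lower}, the computed plan has cost at most $16k\Phi\le Ck^2\,\Risk$. Its cost is at least $\Gamma$, which gives the first claim. Theorem~\ref{thm:upper} applied to this plan gives the second.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regular}]
Put all papers in one grid with $\ell=w=M$ and apply Theorem~\ref{thm:upper}. If each author has $d$ papers, then $M\le kn/d$, which gives the first line. A star has at most $d$ papers and costs at least $1$. A grid has at most $\ell d$ papers and costs at least $\ell$. Thus $\Gamma\ge n/d$, and Theorem~\ref{thm:opt} gives the second line.

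Under honest reports, a partition mechanism with sets $S_1,S_2,\dots$ is an estimator for the structure in which each $S_r$ has its own single author. That structure has $k=1$ and admits no grids, so its cheapest plan costs $\sum_r|S_r|^{1/3}\ge nd^{-2/3}$. Theorem~\ref{thm:opt} applied to it gives the third line.
\end{proof}

\section{Extensions}\label{sec:ext}

This section strengthens the incentives and relaxes the conditions for accuracy.

\smallskip
\noindent{\bf Strict incentives.} Suppose some author has at least two papers. With probability $1/n$, replace the mechanism by the following lottery. Choose such an author uniformly, and then choose a uniform pair of her papers. The paper of the pair that she ranked higher gets its raw score, and all other papers get $0$.

\begin{proposition}
Suppose Assumptions \ref{ass:know} and \ref{ass:gauss} hold and each $U_a$ is nondecreasing and nonconstant. Suppose also that the plan is balanced or that each $U_a$ is convex. Then, whatever the others report, an author strictly prefers her true ranking to any ranking that puts a worse paper above a better one. The expected total error increases by at most $1+\sigma^2$.
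\end{proposition}

\begin{proof}
Under Gaussian noise, $r\mapsto\E U_a(r+z_1)$ is strictly increasing. In the lottery, an author's report matters only if she is chosen. Her true ranking is then optimal for every pair, and it is strictly better on any misordered pair. Outside the lottery, Theorem~\ref{thm:truth} applies. The lottery has expected error at most $n+\sigma^2$ and is used with probability $1/n$.
\end{proof}

\noindent{\bf Disagreeing co-authors and unequal noise.} Co-authors may perceive their papers differently, and some reviews are noisier than others. For a balanced plan, neither affects Theorem~\ref{thm:truth}(ii). The error bound is stable as well.

\begin{proposition}
Let the plan be balanced and $\bR\in[0,1]^n$. Suppose the $z_i$ are independent with $\E\exp(tz_i)\le\exp(\sigma^2t^2/2)$ for all real $t$. Suppose each author $a$ ranks by fixed perceived scores $R_i^a\in[0,1]$ with $|R_i^a-R_i|\le\eta$. Then the bound of Theorem~\ref{thm:upper} holds with an additional term $Cn\eta^2$.
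\end{proposition}

\begin{proof}
Fix a grid. The bound on $\P(\mathcal E^c)$ is unchanged. Let $\widetilde\beta_j(u,v)$ be the right side of \eqref{eq:split}, with the first term computed from the witness's perceived scores and each $\gamma(g_r)$ from those of its lead. The proof of Lemma~\ref{lm:bias} treats each author's list separately, so it gives the same bound for $\E\sum_j\widetilde\beta_j(u,v)$.

Each of the two moves through a ranking changes by at most $2\eta$ when perceived scores are replaced by true ones. Hence $-4\eta\le\beta_j^+\le\widetilde\beta_j+4\eta$. On $\mathcal E$, it follows that
\[
\big(|H_j^+-R_j|-4\eta\big)_+\le\widetilde\beta_j(u,v)+\frac{2\lambda}{\sqrt{uv}}\qquad\text{for all }u,v\le n.
\]
The left side is at most $1$, and it obeys \eqref{eq:tail} in place of $W_j$, with $\delta=1$. All papers are resolved, so Lemma~\ref{lm:prov} holds with an additional $32|E|\eta^2$.

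Lemma~\ref{lm:match} holds for any fixed rankings. In a block with lead $a$, we have
\[
(R_{\tau(i)}-R_i)^2\le2|R^a_{\tau(i)}-R^a_i|+8\eta^2.
\]
The proof of Theorem~\ref{thm:upper} now applies with the gaps between her perceived scores. Raw scores have expected squared error at most $\sigma^2$ each, as before.
\end{proof}

\noindent{\bf Redundant authors.} Suppose $I_b\subseteq I_a$, as when all of a student's papers include her advisor. Then $\pi_a^\star$ determines $\pi_b^\star$, so deleting $b$ from the structure leaves $\Risk$ unchanged. Ignoring her report also gives her no reason to lie. We may delete such authors one at a time and apply Theorems~\ref{thm:truth}--\ref{thm:opt} with $k$ and $m$ computed from the authors who remain. For example, a team that writes all its papers together counts as one author.

\section{Discussion}

The Exchange Mechanism uses comparisons across overlapping authors while keeping honesty a dominant strategy. For bounded $k$ and $m$, it attains the minimax error of the problem without incentives, up to a logarithmic factor. The polynomial loss of partition mechanisms is therefore not forced by truthfulness. Several questions remain.

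First, we have not determined the best truthful error when non-redundant authors share many papers. The factor $m$ in Theorem~\ref{thm:opt} reflects a real limitation of the exchange step. If all of a lead's papers near some quality level have the same witness, no nearby paper can receive their scores. We do not know whether another mechanism can remove this factor, nor what the best dependence on $k$ is.

Second, our incentive guarantees concern individual authors whose utility depends on scores alone. Two authors could agree to inflate the audits that benefit each other. An author who cares which paper receives which score may also profit from steering the exchange. Protection against such behavior is left for future work.

Finally, the results concern rates. The constants are large, and we do not claim an improvement over partitioning at the list lengths typical of present conferences. A practical version would need tighter audits and an empirical study on real ownership structures.

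{\small
\begin{thebibliography}{99}

\bibitem{afpt} N.~Alon, F.~Fischer, A.~Procaccia, and M.~Tennenholtz. Sum of us: Strategyproof selection from the selectors. In \emph{Theoretical Aspects of Rationality and Knowledge}, 2011.

\bibitem{bkns} N.~Bansal, N.~Korula, V.~Nagarajan, and A.~Srinivasan. Solving packing integer programs via randomized rounding with alterations. \emph{Theory of Computing}, 8, 2012.

\bibitem{ch} A.~Chakraborty and R.~Harbaugh. Comparative cheap talk. \emph{Journal of Economic Theory}, 132, 2007.

\bibitem{cgs} S.~Chatterjee, A.~Guntuboyina, and B.~Sen. On matrix estimation under monotonicity constraints. \emph{Bernoulli}, 24, 2018.

\bibitem{dz} H.~Deng and C.-H. Zhang. Isotonic regression in multi-dimensional spaces and graphs. \emph{The Annals of Statistics}, 48, 2020.

\bibitem{dumbgen} L.~D\"umbgen. Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9, 2003.

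\bibitem{frankel} A.~Frankel. Aligned delegation. \emph{American Economic Review}, 104, 2014.

\bibitem{js} M.~O. Jackson and H.~F. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75, 2007.

\bibitem{icml} B.~Su, J.~Zhang, N.~Collina, Y.~Yan, D.~Li, K.~Cho, J.~Fan, A.~Roth, and W.~Su. The ICML 2023 ranking experiment: Examining author self-assessment in ML/AI peer review. \emph{Journal of the American Statistical Association}, 2025.

\bibitem{su21} W.~J. Su. You are the best reviewer of your own papers: An owner-assisted scoring mechanism. In \emph{Advances in Neural Information Processing Systems}, 34:27929--27939, 2021.

\bibitem{su26} W.~J. Su. You are the best reviewer of your own papers: The Isotonic Mechanism. \emph{Operations Research}, 74(2):804--824, 2026.

\bibitem{wen} G.~G. Wen, B.~Su, N.~Collina, Z.~Deng, and W.~Su. Recommending best paper awards for ML/AI conferences via the Isotonic Mechanism. arXiv:2601.15249, 2026.

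\bibitem{wu} J.~Wu, H.~Xu, Y.~Guo, and W.~J. Su. An Isotonic Mechanism for overlapping ownership. arXiv:2306.11154, revised version; first posted 2023.

\bibitem{yan} Y.~Yan, W.~J. Su, and J.~Fan. Isotonic Mechanism for exponential family estimation in machine learning peer review. \emph{Journal of the Royal Statistical Society, Series B}, 87(5):1422--1456, 2025.

\bibitem{zhang} C.-H. Zhang. Risk bounds in isotonic regression. \emph{The Annals of Statistics}, 30(2):528--555, 2002.

\bibitem{zss} Y.~Zhang, G.~Schoenebeck, and W.~Su. Eliciting honest information from authors using sequential review. arXiv:2311.14619, 2023.

\end{thebibliography}
}

\end{document}
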